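# Price of Tolerance: Tight Bounds for Fourier Sparsity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f:\mathbb F_2^n\to\mathbb R$ is $s$-Fourier sparse when at most $s$ of its Fourier coefficients are nonzero. Given oracle access to a function of unit norm, we wish to decide whether its squared $\ell_2$-distance from this class is at most $\delta$ or at least $\delta+\epsilon$. Ghosh and Roy gave a nonadaptive tester with $\tilde O(s/\epsilon^2)$ queries, and an $\Omega(s)$ lower bound for constant $\epsilon$.

We determine the query complexity up to absolute constants for all $s$, $\delta$ and $\epsilon$, for both adaptive and nonadaptive testers. For $\delta\le 1/2$, the nonadaptive complexity is $\Theta(s(\delta+\epsilon)/\epsilon^2)$ and the adaptive complexity is
$$\Theta\left(s\log\frac2\epsilon+\frac{\delta+\epsilon}{\epsilon^2}+\frac{s\delta^2}{\epsilon^2}\right).$$
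For $\delta\ge1/2$, both are $\Theta\big(\frac{s(1-\delta)}{\epsilon^2}\log\frac2{1-\delta}\big)$. In particular, testing without tolerance takes $\Theta(s\log(2/\epsilon)+1/\epsilon)$ adaptive queries but $\Theta(s/\epsilon)$ nonadaptive ones. Two rounds of queries always attain the adaptive bound.

## 1 Introduction

Many algorithms in learning theory and signal processing are efficient because a few Fourier coefficients carry most of the energy of their input. Before running such an algorithm, one would like to check this hypothesis at a cost independent of the dimension. The most useful case is the one in which the remaining energy is small. Existing bounds do not improve in that case, and this paper determines how much can be saved.

Write $\|f\|^2=\mathbb E_x f(x)^2$ for uniform $x\in\mathbb F_2^n$. Let $\mathcal F_s$ be the class of $s$-Fourier sparse functions, and put
$$\mathcal D_s(f)=\min_{g\in\mathcal F_s}\|f-g\|^2 .$$

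**Problem 1.1.** *Let $s\ge1$ be an integer, and let $\delta\ge0$ and $\epsilon>0$ satisfy $\delta+\epsilon<1$. Using queries to $f:\mathbb F_2^n\to\mathbb R$ with $\|f\|=1$, decide with probability at least $2/3$ which of the following holds:*

- **(Close):** $\mathcal D_s(f)\le\delta$.
- **(Far):** $\mathcal D_s(f)\ge\delta+\epsilon$.

The condition $\delta+\epsilon<1$ loses nothing, because otherwise no function is far. Throughout, logarithms are binary and
$$\rho=\delta+\epsilon,\qquad \kappa=1-\delta .$$
Define
$$Q_{\rm na}=\frac{s\rho\kappa}{\epsilon^2}\log\frac2\kappa,\qquad
Q_{\rm ad}=s\log\frac2\epsilon+\frac{\rho\kappa}{\epsilon^2}+\frac{s\rho^2\kappa}{\epsilon^2}\log\frac2\kappa .$$

Our first result improves the $\tilde O(s/\epsilon^2)$ bound of Ghosh and Roy [11, Theorem 1.2].

**Theorem 1.2.** *For every $n$, Problem 1.1 has a nonadaptive tester with $O(Q_{\rm na})$ queries. It also has a tester that makes $O(Q_{\rm ad})$ queries in two rounds.*

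Both bounds are optimal for every choice of the parameters.

**Theorem 1.3.** *Fix $s,\delta,\epsilon$. For all sufficiently large $n$, every tester for Problem 1.1 makes $\Omega(Q_{\rm ad})$ queries, and every nonadaptive tester makes $\Omega(Q_{\rm na})$ queries.*

All implied constants are absolute. The theorems are proved in Sections 3 and 4, and Table 1 displays their three regimes.

**Table 1.** Query complexity up to constant factors.

| Tolerance | Nonadaptive | Adaptive |
|---|---|---|
| $\delta\le\epsilon$ | $s/\epsilon$ | $s\log(2/\epsilon)+1/\epsilon$ |
| $\epsilon\le\delta\le1/2$ | $s\delta/\epsilon^2$ | $s\log(2/\epsilon)+\delta/\epsilon^2+s\delta^2/\epsilon^2$ |
| $\delta\ge1/2$ | $s\kappa\log(2/\kappa)/\epsilon^2$ | $s\kappa\log(2/\kappa)/\epsilon^2$ |

For example, to separate distance $1/s$ from distance $2/s$, the tester of [11] uses $\tilde O(s^3)$ queries. The true complexity is $\Theta(s^2)$ without adaptivity and $\Theta(s\log s)$ with it.

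### 1.1 Related works

Gopalan et al. [12] began the study of Fourier sparsity testing, for Boolean functions under Hamming distance. Ghosh, Maitra and Roy [10] recently improved the bounds in that model.

The $\ell_2$ problem was formulated by Yaroslavtsev and Zhou [13]. They gave an $\tilde O(s/\epsilon^4)$ upper bound and an $\Omega(\sqrt s)$ nonadaptive lower bound. The closest work to ours is that of Ghosh and Roy [11], whose upper bound does not depend on $\delta$, and whose lower bound is $\Omega(s)$ at $\delta=0$, $\epsilon=1/4$. They ask for lower bounds at general $\epsilon$. They also ask about the gaps between tolerant and non-tolerant testing, and between adaptive and nonadaptive testing. Our theorems answer these questions for Problem 1.1. Canonne et al. [2] studied the analogous cost of tolerance in distribution testing, and our title follows theirs.

We use several known tools. Hashing the spectrum into cosets comes from [5, 12], and testing sparsity through a random affine restriction is the approach of [11]. The collision estimate in Lemma 3.1 is essentially [13, Lemma 3.4]. Section 3.3 adapts the Count-Sketch of [3]; see [1, 4] for sparse Fourier recovery with dimension-dependent query bounds. Estimating an inner product by sampling in proportion to squared values is also standard [6, 7].

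For Boolean functions, the case $s=1$ is closely related to estimating nonlinearity. A manuscript on that problem is announced in [9]; we have not seen it.

### 1.2 Proof Sketch of Theorem 1.2

It suffices to estimate the energy of the $s$ largest coefficients. Let $D=\mathcal D_s(f)$. We show that restriction to a random affine subspace of size $B$ changes this energy by $O(\sqrt{sD/B}+s/B)$ in expectation. The factor $D$ gives the nonadaptive bound for small tolerance.

The adaptive tester first learns a sparse approximation $g$ to a restriction $u$ of $f$. The residual $r=u-g$ has expected energy $O(D+\epsilon)$. Up to a small error, the desired energy is then the sum of three terms:

- the known quantity $\|g\|^2$;
- the correlation $2\langle r,g\rangle$;
- the gain from exchanging small coefficients of $g$ for large coefficients of $r$.

The gain is at most $\|r\|^2$, so coarse relative accuracy suffices for it. Uniform sampling estimates the correlation poorly, because $g$ may be supported on a $1/s$ fraction of the domain. A second round, sampled in proportion to $g^2$, removes this factor of $s$.

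For large tolerance, we use medians and control $O(\log(2/\kappa))$ moments of their errors.

### 1.3 Proof Sketch of Theorem 1.3

The first construction places biased signs on a hidden affine subspace of density about $1/s$. A tester must see about $\rho\kappa/\epsilon^2$ of the signs. A nonadaptive tester pays about $s$ queries for each one. An adaptive tester pays about $s$ queries for each new dimension of the subspace, which explains the term $s\log(2/\epsilon)$.

The second construction starts with many equal coefficients and breaks the tie by adding rare, large values. It gives the term $s\delta^2/\epsilon^2$.

The third places rare, large values along a hidden subspace, with either linear or random signs. The cases look identical until the tester finds a linear dependency among these values. This forces the factor $\log(2/\kappa)$.

## 2 Background

Let $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$, $\langle u,v\rangle=\mathbb E_x u(x)v(x)$ and $\hat u(\alpha)=\langle u,\chi_\alpha\rangle$. Parseval's identity states that $\|u\|^2=\sum_\alpha\hat u(\alpha)^2$. Write $P_Su=\sum_{\alpha\in S}\hat u(\alpha)\chi_\alpha$. For a coefficient vector $e$, let $|e|_2$ be its unnormalized Euclidean norm and $e_S$ its restriction to $S$.

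For $j\ge0$, put
$$\mathcal E_j(u)=\max_{|S|\le j}\|P_Su\|^2 .$$
We use the following facts.

- **Distance and energy.** We have $\mathcal D_j(u)=\|u\|^2-\mathcal E_j(u)$. Thus Close means $\mathcal E_s(f)\ge\kappa$, and Far means $\mathcal E_s(f)\le\kappa-\epsilon$.
- **Lipschitz property.** Both $\sqrt{\mathcal E_j}$ and $\sqrt{\mathcal D_j}$ are $1$-Lipschitz for $\|\cdot\|$. The first is a maximum of norms of projections, and the second is a distance to a set.
- **Parameters.** We have $\epsilon\le\rho$, $\epsilon<\kappa$ and $\rho\kappa=\epsilon+\delta(1-\rho)\ge\epsilon$.

We assume $s\le2^n$, since otherwise every function is sparse.

**Lemma 2.1.** *Suppose that for every $f$ of unit norm, an estimator $\tilde E$ satisfies*
$$\mathbb E|\tilde E-\mathcal E_s(f)|\le\frac\epsilon{10}\max\{1,D/\rho\},\qquad D=\mathcal D_s(f).$$
*Then accepting exactly when $\tilde E\ge\kappa-\epsilon/2$ solves Problem 1.1.*

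*Proof.* By Markov's inequality, with probability at least $2/3$ the error is at most $0.3\epsilon\max\{1,D/\rho\}$. If $D\le\delta$, this gives $1-\tilde E\le\delta+0.3\epsilon$. If $D\ge\rho$, it gives $1-\tilde E\ge D(1-0.3\epsilon/\rho)\ge\delta+0.7\epsilon$. $\square$

## 3 Optimal upper bounds for testing Fourier sparsity

### 3.1 Fourier coefficients of affine restrictions

Let $B=2^t$. A *random restriction of size $B$* of $u:\mathbb F_2^n\to\mathbb R$ is
$$u_A(y)=u(a+Ly),\qquad y\in\mathbb F_2^t,$$
where $a\in\mathbb F_2^n$ and $L\in\mathbb F_2^{n\times t}$ are uniform and independent. The matrix $L$ need not be injective. Reading $u_A$ takes at most $B$ queries. Prescribed sizes are always rounded up to a power of two.

Call $\pi(\alpha)=L^{\mathsf T}\alpha$ the *bucket* of $\alpha$. Distinct frequencies share a bucket with probability $1/B$. Moreover,
$$\widehat{u_A}(b)=\sum_{\pi(\alpha)=b}\hat u(\alpha)\chi_\alpha(a),\qquad \mathbb E\|u_A\|^2=\|u\|^2 .$$
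Restrictions of $s$-sparse functions are therefore $s$-sparse, and so
$$\mathbb E\,\mathcal D_s(u_A)\le\mathcal D_s(u).\tag{1}$$

The *bucket estimate* of $\hat u(\alpha)$ is $\chi_\alpha(a)\widehat{u_A}(\pi(\alpha))$. Averaging over $a$ and then over $L$, as in [11, Lemma 3.4], gives
$$\mathbb E\Big(\chi_\alpha(a)\widehat{u_A}(\pi(\alpha))-\hat u(\alpha)\Big)^2=\frac1B\sum_{\beta\ne\alpha}\hat u(\beta)^2\le\frac{\|u\|^2}B.\tag{2}$$

### 3.2 Concentration of the top energy under random restrictions

In this subsection, $B\ge s$ and $\theta=\sqrt{s/B}$.

**Lemma 3.1.** *For every $u$,*
$$\mathbb E\max_{j\le s}|\mathcal E_j(u_A)-\mathcal E_j(u)|\le5\theta\|u\|^2 .$$

*Proof.* Normalize $\|u\|=1$. Put $X(b)=\widehat{u_A}(b)^2$ and $W(b)=\sum_{\pi(\alpha)=b}\hat u(\alpha)^2$. Let $W^*(b)$ be the largest term of the last sum, or zero if the sum is empty.

The sum of the $j$ largest entries of $W$ is at least $\mathcal E_j(u)$. The corresponding sum for $W^*$ is at most $\mathcal E_j(u)$. By Cauchy–Schwarz,
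$$\max_{j\le s}|\mathcal E_j(u_A)-\mathcal E_j(u)|\le\sqrt s\,\big(|X-W|_2+|W-W^*|_2\big).\tag{3}$$

**Collisions.** In each bucket,
$$(W(b)-W^*(b))^2\le W(b)^2-W(b)W^*(b)\le W(b)^2-\sum_{\pi(\alpha)=b}\hat u(\alpha)^4 .$$
The right side is the sum of $\hat u(\alpha)^2\hat u(\beta)^2$ over ordered pairs of distinct frequencies in the bucket. Hence $\mathbb E|W-W^*|_2^2\le1/B$.

**Autocorrelations.** Let $C_u(h)=\mathbb E_xu(x)u(x+h)=\sum_\alpha\hat u(\alpha)^2\chi_\alpha(h)$. The functions $z\mapsto C_{u_A}(z)$ and $z\mapsto C_u(Lz)$ have Fourier coefficients $X$ and $W$, respectively. Thus
$$|X-W|_2^2=\frac1B\sum_z\big(C_{u_A}(z)-C_u(Lz)\big)^2 .$$
Fix $z\neq0$, and let $Y$ be a linear complement of $\{0,z\}$. Then
$$C_{u_A}(z)=\frac2B\sum_{y\in Y}u(a+Ly)\,u(a+Ly+Lz).$$
Given $Lz$, the points $a+Ly$ for $y\in Y$ are uniform and pairwise independent. The summands therefore have conditional mean $C_u(Lz)$ and are conditionally uncorrelated. Since $Lz$ is uniform,
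$$\mathbb E\big(C_{u_A}(z)-C_u(Lz)\big)^2\le\frac2B\,\mathbb E_{x,h}\,u(x)^2u(x+h)^2=\frac2B .$$
At $z=0$ the difference is $\|u_A\|^2-1$, whose expected absolute value is at most $2$. Separating this term gives $\mathbb E|X-W|_2\le(2+\sqrt2)/\sqrt B$. Substitute both estimates into (3). $\square$

The error is smaller when the function is nearly sparse.

**Lemma 3.2.** *If $\|f\|=1$ and $D=\mathcal D_s(f)$, then*
$$\mathbb E|\mathcal E_s(f_A)-\mathcal E_s(f)|\le9\theta\sqrt D+3\theta^2 .$$

*Proof.* Let $S$ index $s$ coefficients of largest magnitude. Put $g=P_Sf$, $h=f-g$ and $\tau=\min_{\alpha\in S}|\hat f(\alpha)|$. Then $\|h\|^2=D$, $s\tau^2\le1$ and $|\hat h|\le\tau$ everywhere. Write $F,G,H$ for $f_A,g_A,h_A$, and put
$$S'=\pi(S),\qquad P=\sum_{b\in S'}\hat F(b)^2,\qquad Y=|\hat H_{S'}|_2 .$$

**The buckets of $S$.** Since $\hat h$ vanishes on $S$, (2) gives $\mathbb EY^2\le\theta^2D$. Only colliding pairs contribute to $\|G\|^2-\|g\|^2$, so
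$$\mathbb E\big|\|G\|^2-\|g\|^2\big|\le\frac1B\Big(\sum_{\alpha\in S}|\hat g(\alpha)|\Big)^2\le\theta^2 .$$
Also $|P-\|G\|^2|\le2\|G\|Y+Y^2$ and $\mathbb E\|G\|^2\le1$. Hence
$$\mathbb E|P-\mathcal E_s(f)|\le2\theta\sqrt D+2\theta^2.\tag{4}$$

**Exchanging buckets.** Let $U$ be a set of $s$ buckets attaining $\mathcal E_s(F)$, and let $j=|U\setminus S'|$. Then
$$0\le\mathcal E_s(F)-P=\sum_{b\in U\setminus S'}\hat H(b)^2-\sum_{b\in S'\setminus U}\hat F(b)^2 .$$
The first sum is at most $j\tau^2+\Delta$, where $\Delta=\max_{i\le s}|\mathcal E_i(H)-\mathcal E_i(h)|$.

Let $Z$ count the elements of $S$ that share a bucket with another element of $S$. There are $s-Z$ buckets containing exactly one element of $S$, and at most $s-j$ of them lie in $U$. Each such bucket has $|\hat G(b)|\ge\tau$, and therefore $\hat F(b)^2\ge\tau^2-2\tau|\hat H(b)|$. The second sum is thus at least $(j-Z)\tau^2-2\tau\sqrt s\,Y$. It follows that
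$$0\le\mathcal E_s(F)-P\le Z\tau^2+2Y+\Delta .$$
Now $\mathbb EZ\le s^2/B$, and Lemma 3.1 gives $\mathbb E\Delta\le5\theta D$. The right side has expectation at most $\theta^2+7\theta\sqrt D$. Combine this with (4). $\square$

### 3.3 Median estimates

Let $u$ have a domain of size $N\ge s$, and let $R\ge4$ be an integer. The *$(B,R)$-median estimate* $\tilde u(\alpha)$ is the median of the bucket estimates from $2R-1$ independent restrictions of size $B$. All $N$ estimates together cost fewer than $2RB$ nonadaptive queries. Write $e_\alpha=\tilde u(\alpha)-\hat u(\alpha)$.

If one bucket estimate errs by more than $x$ with probability at most $p$, then
$$\Pr[|e_\alpha|>x]\le\binom{2R-1}Rp^R\le(4p)^R.\tag{5}$$
By (2), we may take $p=\|u\|^2/(Bx^2)$. Integrating the tail gives
$$\mathbb E|e_\alpha|^R\le2\big(2\|u\|/\sqrt B\big)^R\le\big(3\|u\|/\sqrt B\big)^R.\tag{6}$$

**Lemma 3.3.** *With $O(s\log(2N/(s\epsilon)))$ nonadaptive queries to $u$, one can find a set $T$ of $s$ frequencies and a function $g_0$ with spectrum in $T$ such that*
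$$\mathbb E\|u-g_0\|^2\le11\big(\mathcal D_s(u)+\epsilon\|u\|^2\big).$$

*Proof.* Use size $B=32s$ and $R=4+\lceil\log(N/(s\epsilon))\rceil$. Let $S$ and $T$ index $s$ entries of largest magnitude of $\hat u$ and $\tilde u$, respectively. Set $g_0=\sum_{\alpha\in T}\tilde u(\alpha)\chi_\alpha$. Put $D=\mathcal D_s(u)$ and $\lambda=\sqrt{D/s}$.

The function $P_Su$ contributes to the error of a given bucket estimate with probability at most $s/B$. By (2), the contribution of $u-P_Su$ exceeds $\lambda$ in magnitude with probability at most $s/B$. Thus (5) gives $\Pr[|e_\alpha|>\lambda]\le4^{-R}$.

Let $Y=\sum_\alpha e_\alpha^2\,\mathbf 1[|e_\alpha|>\lambda]$. By Cauchy–Schwarz and (6),
$$\mathbb EY\le N\cdot\frac{9\|u\|^2}B\cdot2^{-R}\le\epsilon\|u\|^2 .$$
Both $|e_S|_2^2$ and $|e_T|_2^2$ are at most $D+Y$. By the choice of $T$, we have $|\tilde u_{S\setminus T}|_2\le|\tilde u_{T\setminus S}|_2$. Consequently
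$$|\hat u_{S\setminus T}|_2\le|\hat u_{T\setminus S}|_2+|e_S|_2+|e_T|_2\le3\sqrt{D+Y}.$$
Therefore $\|u-g_0\|^2\le|e_T|_2^2+D+|\hat u_{S\setminus T}|_2^2\le11(D+Y)$. $\square$

### 3.4 Proof of Theorem 1.2

Let $\Lambda$ be a sufficiently large absolute constant, and let $D=\mathcal D_s(f)$. Each tester computes an estimate $\tilde E$ and accepts exactly when $\tilde E\ge\kappa-\epsilon/2$.

**The nonadaptive tester for $\delta\le1/2$.** Read a random restriction of size $\Lambda^2s\rho/\epsilon^2$, and set $\tilde E=\mathcal E_s(f_A)$. By Lemma 3.2 and $\epsilon\le\rho$, the expected error is at most
$$\frac{9\epsilon}\Lambda\sqrt{D/\rho}+\frac{3\epsilon}{\Lambda^2}.$$
Lemma 2.1 applies. The cost is $O(Q_{\rm na})$, since $\kappa\ge1/2$.

**The adaptive tester for $\delta\le1/2$.** Put $\gamma=\epsilon/(\Lambda\rho)\le1$ and $m=\lceil\Lambda^2\rho/\epsilon^2\rceil$. Every step below uses fresh randomness.

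---

**Algorithm 1:** TWO-ROUND-SPARSITY-TESTER

**Input:** $s,\delta,\epsilon$, and oracle access to $f$ with $\|f\|=1$.

**Procedure:**

1. Choose a random restriction $u$ of $f$ of size $N=\Lambda^2s/\epsilon^2$, without reading it.
2. Apply Lemma 3.3 to $u$, obtaining $T$ and $g_0$.
3. Read a random restriction of $u-g_0$ of size $s/\gamma^2$. With $c_\alpha$ its bucket estimates, set $g=g_0+\sum_{\alpha\in T}c_\alpha\chi_\alpha$ and $r=u-g$.
4. Read a random restriction $r_A$ of $r$ of size $s/\gamma^2$.
5. Draw $x_1,\dots,x_m$ independently with probability proportional to $g(x)^2$. Set $I=\frac{\|g\|^2}m\sum_i r(x_i)/g(x_i)$. If $g=0$, set $I=0$.
6. Compute
$$\tilde E=\|g\|^2+2I+\max_{0\le j\le s}\big(\mathcal E_j(r_A)-\mathcal D_{s-j}(g)\big).$$

**Output:** Close if $\tilde E\ge\kappa-\epsilon/2$, and Far otherwise.

---

A value of $u$, $u-g_0$ or $r$ costs one query to $f$. The query locations in Steps 2–4 do not depend on any answer, so they form one round. Step 5 is the second round. The total cost is
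$$O\big(s\log(2/\epsilon)+s\rho^2/\epsilon^2+\rho/\epsilon^2\big)=O(Q_{\rm ad}).$$

*A deterministic error bound.* Put $v=P_Tu$, $w=u-v$ and $\xi=\|v-g\|$. Since $g$ has spectrum in $T$,
$$\|r-w\|=\xi,\qquad\|r\|^2=\|w\|^2+\xi^2,\qquad\|v\|^2=\|g\|^2+2\langle r,g\rangle+\xi^2.\tag{7}$$
Define $\Phi(w,v)=\max_{0\le j\le s}(\mathcal E_j(w)-\mathcal D_{s-j}(v))$. The spectra of $v$ and $w$ are disjoint, so
$$\mathcal E_s(u)=\max_{0\le j\le s}\big(\mathcal E_j(w)+\mathcal E_{s-j}(v)\big)=\|v\|^2+\Phi(w,v).$$

The term $j=0$ of $\Phi(w,v)$ is zero, because $v$ is $s$-sparse. A maximizing $j$ therefore satisfies $\mathcal D_{s-j}(v)\le\mathcal E_j(w)\le\|r\|^2$. For this $j$, the Lipschitz property gives
$$\mathcal E_j(r)\ge\mathcal E_j(w)-2\xi\|r\|,\qquad \mathcal D_{s-j}(g)\le\mathcal D_{s-j}(v)+2\xi\|r\|+\xi^2 .$$
As $\xi\le\|r\|$, we obtain $\Phi(r,g)\ge\Phi(w,v)-5\xi\|r\|$. Since $g$ is also $s$-sparse, the same argument works with the two pairs interchanged. Together with (7), this yields
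$$|\tilde E-\mathcal E_s(u)|\le6\xi\|r\|+2|I-\langle r,g\rangle|+\max_{j\le s}|\mathcal E_j(r_A)-\mathcal E_j(r)|.\tag{8}$$

*Taking expectations.* Put $\bar D=D+\epsilon\le2$. Lemma 3.3 and (1) give $\mathbb E\|u-g_0\|^2\le11\bar D$. By (2), $\mathbb E\xi^2\le11\gamma^2\bar D$. Since $\|w\|\le\|u-g_0\|$, it follows that
$$\mathbb E\|r\|^2\le22\bar D,\qquad\mathbb E\|g\|^2\le2\mathbb E\|u\|^2+2\mathbb E\|r\|^2\le90 .$$
The first term of (8) has expectation $O(\gamma\bar D)$ by Cauchy–Schwarz. So does the last, by Lemma 3.1.

Given $u$ and $g$, the variable $I$ has mean $\langle r,g\rangle$ and variance at most $\|g\|^2\|r\|^2/m$. Hence
$$\mathbb E|I-\langle r,g\rangle|\le\frac{\mathbb E[\|g\|\|r\|]}{\sqrt m}=O\big(\sqrt{\bar D/m}\big).$$
Finally, $\mathbb E|\mathcal E_s(u)-\mathcal E_s(f)|\le5\epsilon/\Lambda$ by Lemma 3.1. Altogether,
$$\mathbb E|\tilde E-\mathcal E_s(f)|=O\Big(\frac\epsilon\Lambda\Big(1+\frac{\bar D}\rho+\sqrt{\bar D/\rho}\Big)\Big)=O\Big(\frac\epsilon\Lambda\max\{1,D/\rho\}\Big),$$
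with constants independent of $\Lambda$. Lemma 2.1 applies.

**The tester for $\delta>1/2$.** Choose a random restriction $u$ of $f$ of size $N=500^2s/\epsilon^2$. Compute its $(B,R)$-median estimates with size $B=\Lambda^2s\kappa/\epsilon^2$ and $R=\lceil4\log(2/\kappa)\rceil$. Let $\tilde E$ be the sum of the $s$ largest values of $\tilde u(\alpha)^2$. This tester is nonadaptive. Since $\rho>1/2$, its cost $O(RB)$ is both $O(Q_{\rm na})$ and $O(Q_{\rm ad})$.

By Lemma 3.1 and Markov's inequality, with probability at least $0.92$ we have $\|u\|\le5$ and $|\mathcal E_s(u)-\mathcal E_s(f)|\le\epsilon/4$. Fix such a $u$, and put $\sigma=15/\sqrt B$. By (6) and the choice of parameters,
$$\mathbb E|e_\alpha|^R\le\sigma^R,\qquad\sqrt s\,\sigma\le\frac{15\epsilon}{\Lambda\sqrt\kappa},\qquad\kappa^{-4/R}\le2 .$$

Suppose $f$ is close, and let $S$ attain $\mathcal E_s(u)$. Then $\sqrt{\tilde E}\ge\sqrt{\kappa-\epsilon/4}-|e_S|_2$. Rejection therefore requires $|e_S|_2\ge\epsilon/(8\sqrt\kappa)$. Since $\mathbb E|e_S|_2\le\sqrt s\,\sigma$, this has probability $O(1/\Lambda)$.

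Suppose $f$ is far, so that $\mathcal E_s(u)\le\kappa-3\epsilon/4$. For every set $U$ of $s$ frequencies, Hölder's inequality gives
$$\sum_{\alpha\in U}|\hat u(\alpha)e_\alpha|\le\sqrt s\,\kappa^{1/2-1/R}\Big(\sum_\alpha\hat u(\alpha)^2|e_\alpha|^R\Big)^{1/R},\qquad
\sum_{\alpha\in U}e_\alpha^2\le s^{1-2/R}\Big(\sum_\alpha|e_\alpha|^R\Big)^{2/R}.$$
Thus $\tilde E-\mathcal E_s(u)$ is at most twice the first right-hand side plus the second. By Jensen's inequality, this nonnegative bound has expectation at most
$$2\sqrt s\,\sigma\kappa^{1/2-1/R}25^{1/R}+s\sigma^2(N/s)^{2/R}
=O\Big(\frac{\epsilon\kappa^{-1/R}}\Lambda+\frac{\epsilon^{2-4/R}}{\Lambda^2\kappa}\Big)=O(\epsilon/\Lambda).$$
The last step uses $\epsilon^{1-4/R}\le\kappa^{1-4/R}$. Acceptance requires $\tilde E-\mathcal E_s(u)\ge\epsilon/4$, so it has probability $O(1/\Lambda)$. This proves Theorem 1.2. $\square$

## 4 Matching lower bounds for testing Fourier sparsity

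Fix $s,\delta,\epsilon$, and let $o(1)$ refer to $n\to\infty$. Consider a tester with $q$ queries. We may assume that $q\le Q_{\rm na}+Q_{\rm ad}$. We may also assume that the tester makes exactly $q$ distinct queries on every input, including inputs outside the promise.

### 4.1 Spectral structure of random functions

Suppose the values of $f$ are independent and bounded by a number independent of $n$. Put $\bar f(x)=\mathbb Ef(x)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$, both $\|f\|^2$ and all Fourier coefficients lie within $2^{-n/3}$ of their means. In that event,
$$\|f\|^2=\mathbb E\|f\|^2+o(1),\qquad\mathcal E_s(f)=\mathcal E_s(\bar f)+o(1).\tag{9}$$

An *ensemble* first draws a hidden parameter from a finite set. It then draws the values $f(x)$ independently, from bounded distributions that depend only on that parameter and on a fixed number of initial coordinates of $x$. None of these data depends on $n$. For an ensemble, $\bar f$ and $\mathbb E\|f\|^2$ are taken conditionally on the hidden parameter.

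**Lemma 4.1.** *Let $\mathcal Y$ and $\mathcal N$ be ensembles. Suppose that in each, with probability at least $0.99$ over the hidden parameter, $\mathbb E\|f\|^2<1$ and*
$$\mathcal E_s(\bar f)>\kappa\ \text{ (for }\mathcal Y),\qquad\mathcal E_s(\bar f)<\kappa-\epsilon\ \text{ (for }\mathcal N).$$
*Then for large $n$, the tester's acceptance probabilities on $\mathcal Y$ and $\mathcal N$ differ by at least $1/4$.*

*Proof.* Fix a hidden parameter with the stated properties. By (9), with probability $1-o(1)$, the corresponding strict inequalities hold for $f$ with a margin independent of $n$.

Change $f$ at one uniformly random point so that its norm becomes exactly $1$. The old and new values have magnitude at most $2^{n/2}$, so each coefficient changes by at most $2^{1-n/2}$. The new function is therefore a valid close or far input, respectively. The tester queries the changed point with probability at most $q2^{-n}$. Its acceptance probability is thus at least $0.66-o(1)$ on $\mathcal Y$ and at most $0.34+o(1)$ on $\mathcal N$. $\square$

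### 4.2 Three hard families

**Lemma 4.2** (Signs on a hidden subspace). *Let $m=\rho\kappa/\epsilon^2$. Every tester has $q=\Omega(m+s\log(2/\epsilon))$. Every nonadaptive tester has $q=\Omega(sm)$.*

*Proof.* Let $k=\lfloor\log s\rfloor$ and $K=2^k$. Choose $M\in\mathbb F_2^{k\times n}$ and $b\in\mathbb F_2^k$ uniformly, and put $V=\{x:Mx=b\}$. Set
$$f(x)=\sqrt K\,\mathbf 1_V(x)\,\sigma(x),$$
where the signs $\sigma(x)\in\{\pm1\}$ are independent with mean $\mu\ge0$.

With probability $1-o(1)$, the matrix $M$ has rank $k$. Then $\|f\|=1$, and $\sqrt K\mathbf 1_V$ is $K$-sparse. By (9), $\mathcal E_s(f)=\mu^2+o(1)$ with probability $1-o(1)$. We use the two means given by
$$\mu_1^2=\min\{1,\kappa+\epsilon\},\qquad\mu_0^2=\max\{0,\kappa-2\epsilon\}.$$
With probability $1-o(1)$, these give close and far functions, respectively. (If $\mu_1=1$, the function is exactly sparse.) The two acceptance probabilities must therefore differ by at least $1/4$.

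**Many signs must be seen.** Write $\mu_i=\cos\phi_i$ with $0\le\phi_1\le\phi_0\le\pi/2$. Then
$$\sin(\phi_0-\phi_1)\sin(\phi_0+\phi_1)=\mu_1^2-\mu_0^2\le3\epsilon,\qquad
\sin(\phi_0+\phi_1)\ge\sin\phi_0\cos\phi_1\ge\sqrt{\rho\kappa}.$$
The two sign distributions have Hellinger affinity $c=\cos((\phi_0-\phi_1)/2)$, so $1-c^2\le9/m$. For $h=\lfloor m/1000\rfloor$, their $h$-fold products have total variation distance at most $\sqrt{1-c^{2h}}\le3\sqrt{h/m}<0.1$.

Call a query in $V$ a *hit*, and let $X$ count the hits when $\mu=\mu_1$. Run the two experiments with the same $V$ and the same coins, coupling the signs at the first $h$ hits optimally. The runs agree unless this coupling fails or $X>h$. Hence $\Pr[X>h]\ge0.1$, and
$$\mathbb EX\ge m/10^4.\tag{10}$$
Since $X\le q$, we get $q=\Omega(m)$. For a nonadaptive tester, $\mathbb EX=q/K$, so $q=\Omega(sm)$.

**New dimensions are expensive.** Fix the tester's coins and all the signs, leaving $V$ random. Call a hit *fresh* if it lies outside the affine span of the earlier hits. A query inside that span is always a hit. Consequently, the times of the first $r$ fresh hits determine the run up to the last of them.

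Each choice of these times thus specifies at most one tuple of $r$ affinely independent points. All points of this tuple lie in $V$ with probability $K^{-r}$. The probability of at least $r$ fresh hits is therefore at most $\binom qrK^{-r}$. With exactly $r\ge1$ fresh hits we have $X\le2^{r-1}$, and with none we have $X=0$. Hence
$$\mathbb EX\le\sum_{r\ge1}\binom qr(2/K)^r\le e^{2q/K}-1 .$$
By (10), $q\ge\frac K2\ln(1+m/10^4)$. Since $m\ge1/\epsilon>1$, this is $\Omega(s\log(2/\epsilon))$. $\square$

In the next two constructions, $z(x)\in\mathbb F_2^k$ denotes the first $k$ coordinates of $x$. The *fibre* of $z$ is $\{x:z(x)=z\}$. Frequencies in $\mathbb F_2^k$ are padded with zeros.

**Lemma 4.3** (Breaking a tie). *Let $w=\min\{\delta,\kappa\}$. If $s\ge2$ and $w\ge12\epsilon$, then every tester has $q=\Omega(sw^2/\epsilon^2)$.*

*Proof.* Put $t=s-1$. Choose $k$ with $2t\le2^k<4t$, and a set $\Gamma\subseteq\mathbb F_2^k$ of size $2t$. Define
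$$\tau=\sqrt{\frac w{4t}},\qquad c=\sqrt{\kappa-2\epsilon-w/4},\qquad g(x)=c(-1)^{x_{k+1}}+\tau\sum_{\alpha\in\Gamma}\chi_\alpha(x).$$
We have $c^2\ge w/4\ge\tau^2$. Therefore $\mathcal E_s(g)=\kappa-2\epsilon$ and $\|g\|^2=\kappa-2\epsilon+w/4<1$. Let $\mathcal N$ always output $g$.

For $\mathcal Y$, put
$$\eta=\frac{3\epsilon}{2t\tau},\qquad p=\frac{4\eta^2}w=\frac{36\epsilon^2}{tw^2}\le\frac1{4t}.$$
Choose $z\in\mathbb F_2^k$ uniformly. Let $\sigma$ be a sign taken by at least $t$ of the values $\chi_\alpha(z)$ with $\alpha\in\Gamma$. Independently at each point of the fibre of $z$, let $h(x)=\sigma\eta/p$ with probability $2^kp\le1$. Let $h$ vanish everywhere else, and output $f=g+h$.

The mean of $h$ has coefficient $\sigma\eta\chi_\alpha(z)$ at each $\alpha\in\mathbb F_2^k$, and no other nonzero coefficient. Hence
$$\mathcal E_s(\bar f)\ge c^2+t(\tau+\eta)^2\ge\kappa+\epsilon .$$
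Moreover, $\mathbb E\|h\|^2=\eta^2/p=w/4$ and $2\mathbb E\langle g,h\rangle\le4t\tau\eta=6\epsilon$. Thus
$$\mathbb E\|f\|^2\le\kappa+4\epsilon+w/2\le\kappa+5w/6<1,$$
and Lemma 4.1 applies.

Every fixed point lies in the support of $h$ with probability $p$. The run on $g+h$ agrees with the run on $g$ unless the latter queries that support. Therefore $qp\ge1/4$. $\square$

**Lemma 4.4** (Linear versus random signs). *There is an absolute constant $\kappa_0>0$ such that, if $\kappa<\kappa_0$, every tester has $q=\Omega(s\kappa\log(2/\kappa)/\epsilon^2)$.*

*Proof.* Set
$$\ell=\lceil\log s\rceil,\quad a=\sqrt{\frac{\kappa-\epsilon}s},\quad\eta=\frac{4\epsilon}{\sqrt{s\kappa}},\quad\tau=\max\{0,a-\eta/4\},\quad\zeta=\frac{a-\tau}\eta>0,$$
$$\nu=\sqrt\kappa,\qquad p=4\eta^2=\frac{64\epsilon^2}{s\kappa},\qquad\omega=\frac{2^\ell p}\nu\le128\sqrt\kappa\le1 .$$
If $\tau>0$, let $d=\lfloor\log(1/(32\kappa))\rfloor$. If $\tau=0$, let $d$ be sufficiently large in terms of $\kappa$ and $\zeta$. Put $k=\ell+d$, $J=\nu2^d$ and $g=\tau\sum_{\alpha\in\mathbb F_2^k}\chi_\alpha$. In both cases, $\|g\|^2=2^k\tau^2\le1/16$.

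**The ensembles.** Choose $M\in\mathbb F_2^{\ell\times k}$ uniformly. Independently *mark* each nonzero $z\in\mathbb F_2^k$ with probability $\nu$. Let $Z$ be the set of marked points of $\ker M$. The ensembles differ only in their signs:

- In $\mathcal Y$, let $\sigma(z)=\chi_\beta(z)$ for a uniform $\beta\in\mathbb F_2^k$.
- In $\mathcal N$, let the $\sigma(z)$ be independent uniform signs.

These choices form the hidden parameter. Draw independent bits $b(x)\in\{0,1\}$ of mean $\omega$, and output $f=g+h$, where
$$h(x)=\frac\eta p\,b(x)\,\mathbf 1_Z(z(x))\,\sigma(z(x)).$$
The spectrum of $\bar f$ lies in $\mathbb F_2^k$. Since $\omega2^{-k}=p/J$,
$$\hat{\bar f}(\alpha)=\tau+\frac\eta J\sum_{z\in Z}\sigma(z)\chi_\alpha(z)\quad(\alpha\in\mathbb F_2^k),\qquad\mathbb E\|h\|^2=\frac{|Z|}{4J}.\tag{11}$$

**Checking the promise.** The matrix $M$ has rank $\ell$ except with probability at most $2^{-d}$. Given full rank, $|Z|$ is binomial with parameters $2^d-1$ and $\nu$. By Chebyshev's inequality, $0.9J\le|Z|\le1.1J$ except with probability $O(1/J)$. Assume both events. Then $\mathbb E\|f\|^2\le2/16+2(1.1/4)<1$.

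In $\mathcal Y$, each of the $2^\ell\ge s$ frequencies in $\beta+(\ker M)^\perp$ has, by (11), coefficient at least
$$\tau+0.9\eta>a+\eta/4\ge\sqrt{\kappa/s}.$$
Thus $\mathcal E_s(\bar f)>\kappa$.

In $\mathcal N$, the sum in (11) depends only on the restriction of $\chi_\alpha$ to $\ker M$. There are $2^d$ such restrictions. By Hoeffding's inequality, all these sums have magnitude less than $\zeta J$, except with probability at most $2^{d+1}e^{-\zeta^2J/3}$. Every coefficient then has magnitude less than $\tau+\zeta\eta=a$, so $\mathcal E_s(\bar f)<\kappa-\epsilon$.

If $\tau>0$, then $\zeta=1/4$, $2^d=\Theta(1/\kappa)$ and $J=\Theta(\kappa^{-1/2})$. The failure probabilities then total less than $0.01$ for small $\kappa_0$. If $\tau=0$, the choice of $d$ ensures the same bound. Lemma 4.1 therefore applies.

**Indistinguishability.** Say that $z$ is *discovered* when the tester first queries a point of its fibre with $h(x)\ne0$. Call the discovery *dependent* if $z$ lies in the linear span of the earlier discoveries.

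At a discovery that is not dependent, the sign $\sigma(z)$ is uniform given the past in both ensembles. The runs can thus be coupled until the first dependent discovery. By Lemma 4.1, such a discovery occurs under $\mathcal N$ with probability at least $1/4$.

We now bound this probability from above. Queries are distinct, so we may generate the bits $b(x)$ from two independent sequences of Bernoulli$(\omega)$ bits. The $i$th query uses $b_i$ if its fibre is not yet discovered, and $b_i'$ otherwise. Fix the tester's coins, all the signs and all the $b_i'$. The matrix $M$, the marks and the bits $b_i$ remain random and independent.

The times $i_1<\dots<i_r$ of the first $r$ discoveries now determine the run up to time $i_r$. In particular, they determine the discovered points $z_1,\dots,z_r$. For the next discovery to be the first dependent one, these points must be linearly independent, and the following must hold:

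- For each $j\le r$, we have $Mz_j=0$, the point $z_j$ is marked, and $b_{i_j}=1$.
- Some other point in the span of $z_1,\dots,z_r$ is marked.

The first event has probability $(2^{-\ell}\nu\omega)^r=p^r$. The second is independent of it and has probability at most $2^r\nu$. Summing over $r$ and over the times gives
$$\frac14\le\sum_{r\ge0}\binom qrp^r2^r\nu\le\nu e^{2pq}.$$
Hence $q\ge\frac1{2p}\ln\frac1{4\sqrt\kappa}$, which is the claimed bound for small $\kappa_0$. $\square$

### 4.3 Proof of Theorem 1.3

Lemma 4.2 supplies the first two terms of $Q_{\rm ad}$ for all parameters. If $\kappa<\kappa_0$, Lemma 4.4 supplies both $Q_{\rm na}$ and the third term of $Q_{\rm ad}$, because $\rho\le1$.

Suppose $\kappa\ge\kappa_0$. Then $\log(2/\kappa)=O(1)$, so Lemma 4.2 gives $q=\Omega(Q_{\rm na})$ for nonadaptive testers. Also $w=\min\{\delta,\kappa\}\ge\kappa_0\delta$, so the third term of $Q_{\rm ad}$ is $O(s+sw^2/\epsilon^2)$. There are three cases.

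- If $w<12\epsilon$, this term is $O(s)$ and is dominated by the first term.
- If $s=1$, it is $O(\rho\kappa/\epsilon^2)$ and is dominated by the second term.
- Otherwise, Lemma 4.3 supplies it.

Thus $q=\Omega(Q_{\rm ad})$ in every case. $\square$

## 5 Conclusion

Theorems 1.2 and 1.3 determine the dimension-free query complexity of Problem 1.1 up to constant factors. For $\delta\le1/2$, tolerance up to the order of $\epsilon$ costs only a constant factor. Beyond that point, it costs $s\delta/\epsilon^2$ queries without adaptivity and $(\delta+s\delta^2)/\epsilon^2$ with it. A second round can save a factor of order $s/\log s$, and further rounds save at most a constant factor.

Our upper bounds apply to Boolean functions, but our hard instances use the large real values that Problem 1.1 permits. They therefore do not replace the Boolean $\Omega(s)$ bound of [11], and we do not determine the trade-off for Boolean inputs. It would also be interesting to find the corresponding trade-offs for other orthonormal bases, and for related properties such as Fourier dimension [8].

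## References

[1] A. Amrollahi, A. Zandieh, M. Kapralov and A. Krause. Efficiently Learning Fourier Sparse Set Functions. *NeurIPS*, 2019.

[2] C. Canonne, A. Jain, G. Kamath and J. Li. The Price of Tolerance in Distribution Testing. *COLT*, 2022.

[3] M. Charikar, K. Chen and M. Farach-Colton. Finding Frequent Items in Data Streams. *ICALP*, 2002.

[4] M. Cheraghchi and J. Lyu. A Nonadaptive Sparse Fourier Transform in Every Dimension. arXiv:2611.25334, 2026.

[5] V. Feldman, P. Gopalan, S. Khot and A. K. Ponnuswami. New Results for Learning Noisy Parities and Halfspaces. *FOCS*, 2006.

[6] S. Flammia and Y.-K. Liu. Direct Fidelity Estimation from Few Pauli Measurements. *Physical Review Letters*, 106:230501, 2011.

[7] A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo Algorithms for Finding Low-Rank Approximations. *Journal of the ACM*, 51(6), 2004.

[8] Kenny Chen. Exponential Quantum Advantage in Testing Fourier Dimensionality. arXiv:2609.25816, 2026.

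[9] A. Ghosh. What's Behind the Oracle? Discovering Fourier Structure from Queries. Talk slides, 2026.

[10] A. Ghosh, S. Maitra and M. Roy. Testing Fourier Sparsity via Implicit Sensing. *ICLR*, 2026.

[11] A. Ghosh and M. Roy. Price of Parsimony: Complexity of Fourier Sparsity Testing. *NeurIPS*, 2025.

[12] P. Gopalan, R. O'Donnell, R. Servedio, A. Shpilka and K. Wimmer. Testing Fourier Dimensionality and Sparsity. *SIAM Journal on Computing*, 40(4):1075–1100, 2011.

[13] G. Yaroslavtsev and S. Zhou. Fast Fourier Sparsity Testing. *SOSA*, 2020. Lemma numbering follows arXiv:1910.05686.
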